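\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\BB}{\mathcal B}
\newcommand{\step}[1]{\vskip 2mm\noindent{\it #1}}

\title{Wavenumber-Independent Convergence of SOR with Local Complex Parameters for the Undamped Helmholtz Equation in a Class of Nontrapping Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
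Successive overrelaxation (SOR) solves the discrete Poisson equation in $O(h^{-1})$ sweeps per digit of accuracy. We prove that it solves the undamped Helmholtz equation equally fast, with a constant independent of the wavenumber $k$, if the relaxation parameter is complex and suitably graded in space. The setting is the standard finite difference scheme on a cube, with impedance boundary conditions and any consistent ordering. We require $k\ge1$ and $kh$ below a fixed constant, so a fixed number of points per wavelength suffices. The medium must be smooth and admit an escape vector field. This covers every smooth nontrapping medium in the plane that is constant at infinity, and smooth media satisfying the Morawetz condition in any dimension. With a damping parameter $0\le\alpha\le1$, the convergence rate is at least $c(1+\alpha k)h$. For a constant medium we prove two complementary results. In the red-black ordering, no choice of parameters improves the order of the sweep count. Without damping, SOR with a single complex parameter fails to converge, whatever its value, once $k^2h$ is large.
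\end{abstract}

\vskip 2mm
\noindent{\bf Keywords.} successive overrelaxation (SOR), local relaxation, complex relaxation parameter, Helmholtz equation, high frequency, nontrapping media

\vskip 2mm
\noindent{\bf Mathematics Subject Classification.} 65F10, 65N22, 35J05

\section{Introduction}

Let $Ax=b$ be a sparse complex linear system, and write
\begin{equation}\label{eq:split}
A=D-E-F,
\end{equation}
with $D=\operatorname{diag}(D_j)$ nonsingular, $E$ strictly lower triangular and $F$ strictly upper triangular. A sweep of successive overrelaxation (SOR) visits the unknowns in order and adds to the $j$th one $\omega_j/D_j$ times its current residual. With $\Omega=\operatorname{diag}(\omega_j)$, a sweep multiplies the error by
\[
\LL_\Omega=(D-\Omega E)^{-1}\bigl(\Omega F+(I-\Omega)D\bigr).
\]
The classical method has $\Omega=\omega I$. Parameters that depend on $j$ are called {\it local} \cite{Ehrlich,KLM}. The asymptotic convergence rate is $R_\infty(\LL_\Omega)=-\log\rho(\LL_\Omega)$, where $\rho$ is the spectral radius.

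\begin{definition}\label{def:co}
The matrix \eqref{eq:split} is consistently ordered if there are integers $o_j$ such that $o_i-o_j=1$ whenever $E_{ij}\ne0$ or $F_{ji}\ne0$.
\end{definition}

\noindent The lexicographic and red-black orderings of the $(2d+1)$-point Laplacian are examples. For the Poisson equation on a mesh of size $h$, Young's optimal parameter gives a rate of order $h$ \cite{Young,Varga}. Complex parameters were studied by Kredell \cite{Kredell}. Hocking and Greif \cite{HG} recently determined the optimal rate when the Jacobi spectrum lies on a complex line segment. For the two-dimensional Helmholtz equation with constant wavenumber $k$, damping parameter $\alpha$ and Dirichlet boundary conditions, they obtained
\begin{equation}\label{eq:HG}
R_\infty(\LL_{\omega_{\rm opt}I})\sim \alpha kh/\sqrt2,\qquad \alpha,h\ll1,\quad k^2\gg2\pi^2 .
\end{equation}
They asked under what circumstances the speed of SOR survives for other spectra.

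The rate \eqref{eq:HG} vanishes with $\alpha$. Yet damping is often introduced only as a device for solving the undamped equation, on which classical iterations are notorious for failing \cite{EG}. In this paper we consider
\begin{equation}\label{eq:helm}
-\Delta u-(1-i\alpha)k^2n(x)u=f\ \text{ in }Q=[0,1]^d,\qquad
\partial_{\mathbf n}u+iku=g\ \text{ on }\partial Q,
\end{equation}
where $d\ge2$, $n$ is smooth and positive, and $0\le\alpha\le1$. The case of main interest is $\alpha=0$ and $k\to\infty$. Our assumption on the medium comes from control theory \cite{Yao}.

\begin{definition}\label{def:escape}
A smooth vector field $X$ on $Q$, with Jacobian $X'$, is an escape field for $n$ if there is $c_X>0$ such that
\begin{equation}\label{eq:escape}
\xi\cdot X'\xi+\frac{X\cdot\nabla n}{2n}\,|\xi|^2\ge c_X|\xi|^2
\qquad\text{on $Q$, for all }\xi\in\mathbb R^d .
\end{equation}
\end{definition}

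\noindent In words, the flow of $X$ expands the travel-time metric $n\,|dx|^2$. There are two principal examples.
\begin{itemize}
\item[(a)] If $2n+(x-x_0)\cdot\nabla n>0$ on $Q$ for some $x_0\in\mathbb R^d$, we may take $X=x-x_0$. This is the usual Morawetz condition; see \cite{GPS}.
\item[(b)] Let $d=2$, and let $n$ be smooth and positive on $\mathbb R^2$, constant outside a bounded set, and {\it nontrapping}: every geodesic of $n\,|dx|^2$ leaves every bounded set. A compact oriented nontrapping surface with strictly convex boundary carries a smooth function $\Phi$ with positive definite Riemannian Hessian \cite{BGL}, \cite[Lemma~2.2]{PSUZ}. Applying this to a large disk gives the escape field $X=\nabla\Phi/n$.
\end{itemize}

Our main result, Theorem~\ref{thm:main}, concerns the standard finite difference discretization of \eqref{eq:helm} in a consistent ordering. If $n$ has an escape field, it provides local parameters such that
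\begin{equation}\label{eq:intro}
\|\LL_\Omega^m\|\le Ce^{-c(1+\alpha k)hm}
\qquad\text{for all } m\ge0,\quad 0\le\alpha\le1,\quad 1\le k\le\kappa_0/h,
\end{equation}
in the discrete $k$-weighted $H^1$ norm. The positive constants $c,C,\kappa_0$ do not depend on $k$, $h$ or $\alpha$. Thus SOR keeps the Poisson rate without any damping, down to a fixed number of points per wavelength. Theorem~\ref{thm:sharp} shows that the classical method cannot do this: for $n\equiv1$, $\alpha=0$, $kh$ small and $k^2h$ large, no single $\omega\in\mathbb C$ gives convergence.

The closest earlier work is on time-domain solvers. It has been known since Garabedian \cite{Garabedian} that SOR mimics a damped wave equation. Stolk \cite{Stolk} embeds a discrete Helmholtz system in a leapfrog recurrence of Klein--Gordon type, and proves that a windowed long-time approximation converges to its solution. Our family \eqref{eq:family} below plays a similar role for SOR. For the WaveHoltz iteration \cite{AGR}, Rotem, Runborg and Appel\"o \cite{RRA} obtain an iteration count essentially linear in the frequency under spectral assumptions, and conjecture that nontrapping problems behave in this way. Runborg and Backman \cite{RB} prove frequency-explicit algebraic convergence for the continuous constant-coefficient problem in $\mathbb R^d$. Among point iterations, Hadley \cite{Hadley} proposed a two-step complex Jacobi method whose rate depends on the absorption seen by the field. We know of no earlier bound of the form \eqref{eq:intro} for point relaxation. One obstacle is that the grid carries modes with vanishing group velocity, which an absorbing boundary hardly affects \cite{IZ}.

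Section~\ref{sec:conv} proves a general convergence theorem for consistently ordered matrices, with no assumption on the shape of the Jacobi spectrum. Section~\ref{sec:helm} verifies its hypotheses for \eqref{eq:helm} and proves the two negative results. Section~\ref{sec:conc} discusses what remains open.

\section{Convergence Analysis}\label{sec:conv}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. In this section all constants depend only on the number $\Lambda$ in the statements. We begin with a discrete form of the Gearhart--Pr\"uss theorem. Its proof adapts the cutoff argument of Helffer and Sj\"ostrand \cite{HS}.

\begin{lemma}\label{lem:GP}
Let $L$ act on a finite-dimensional Hilbert space, and let $0<\eta\le1$. Suppose that $\rho(L)<1$, that $\|L\|\le1+\Lambda\eta$, and that $\|(\lambda-L)^{-1}\|\le\Lambda/\eta$ for $|\lambda|=1$. Then $\|L^m\|\le Ce^{-c\eta m}$ for all $m\ge0$.
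\end{lemma}

\begin{proof}
Let $m_0=\lceil1/\eta\rceil$, so that $\|L^m\|\lesssim1$ for $m\le m_0$. Put $u_m=\min(m/m_0,1)L^mv$ for $m\ge0$ and $u_m=0$ for $m<0$. This sequence is square summable. Moreover, $u_{m+1}-Lu_m$ equals $L^{m+1}v/m_0$ for $0\le m<m_0$ and vanishes otherwise. Parseval's identity and the resolvent bound give $\sum\|u_m\|^2\lesssim m_0\|v\|^2$. Hence
\[
\Psi(v):=\sum_{m\ge0}\|L^mv\|^2\lesssim m_0\|v\|^2,
\qquad \Psi(Lv)=\Psi(v)-\|v\|^2\le(1-c\eta)\Psi(v).
\]
For $m\ge m_0$ we conclude that $m_0\|L^mv\|^2\lesssim\Psi(L^{m-m_0}v)\lesssim m_0(1-c\eta)^{m-m_0}\|v\|^2$.
\end{proof}

Fix an inner product $\ip uv=\sum_j\varpi_ju_j\bar v_j$ with positive weights $\varpi_j$, and let $\|\cdot\|$ be its norm. We consider consistently ordered matrices \eqref{eq:split} such that
\begin{equation}\label{eq:class}
K:=qI-E-F=K^*\ge0,\qquad \re D>0,\qquad \Gamma:=\im D\ge0,
\end{equation}
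for some number $q>0$. In particular $F=E^*$. The Hermitian part of $A$ may be indefinite, and $\Gamma$ may vanish at most nodes. For $w>0$ set
\[
\|v\|_w^2=\ip{Kv}v+w^2\|v\|^2,
\]
and let $\|\cdot\|_{w,*}$ be the dual norm. Given an angle $\varphi$ and a real diagonal matrix $G$, define
\begin{equation}\label{eq:family}
A(\theta)=(\re D)\cos\theta-G\sin\theta-E-F+i\,\frac{\sin(\theta+\varphi)}{\sin\varphi}\,\Gamma .
\end{equation}
These matrices are diagonal shifts of $A=A(0)$, and $A(-\varphi)$ is Hermitian. The next theorem says that SOR is fast if this path reaches a positive definite matrix without coming close to a singular one.

\begin{theorem}\label{thm:abstract}
Let $A$ be consistently ordered and satisfy \eqref{eq:class}. Let $\Lambda\ge1$ and $0<\eta\le\varphi\le\frac12$, and assume that
\begin{itemize}
\item[(i)] $q\le\Lambda$, $\ |\re D_j-q|\le\Lambda\varphi^2$ and $|G_j|\le\Lambda\varphi$ for all $j$, and $\Gamma\le\Lambda(K+\varphi^2)$;
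\item[(ii)] $A(-\varphi)\ge K+\varphi^2/\Lambda$;
\item[(iii)] $\|A(\theta)^{-1}\|\le(\eta\varphi)^{-1}$ for $-\varphi\le\theta\le\varphi/\Lambda$.
\end{itemize}
Then the relaxation parameters
\begin{equation}\label{eq:omega}
\omega_j=\frac{2D_j}{D_j+\Gamma_j\cot\varphi+iG_j+\eta/4}
\end{equation}
give $\|\LL_\Omega^m\|_\varphi\le Ce^{-c\eta m}$ for all $m\ge0$, where $c,C>0$ depend only on $\Lambda$.
\end{theorem}

\begin{proof}
Put $a=\eta/4$. For $0\le\sigma\le1$ define
\begin{align*}
P_\sigma&=\tfrac12\bigl(D+\Gamma\cot\varphi+iG+ae^{i\sigma\varphi}\bigr)-E,\\
S_\sigma&=\tfrac12\bigl(-D+\Gamma\cot\varphi+iG+ae^{-i\sigma\varphi}\bigr)+F .
\end{align*}
The diagonal of the triangular matrix $P_\sigma$ has positive real part. Hence $L_\sigma=P_\sigma^{-1}S_\sigma$ is defined and continuous in $\sigma$, and $L_0=\LL_\Omega$. The unitary matrix $U_\theta=\operatorname{diag}(e^{i\theta o_j})$ satisfies $U_\theta(E+F)U_\theta^*=e^{i\theta}E+e^{-i\theta}F$. A direct calculation therefore gives
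\begin{equation}\label{eq:pencil}
T_\sigma(\theta):=e^{i\theta}P_\sigma-e^{-i\theta}S_\sigma
=U_\theta\bigl(A(\theta)+ia\sin(\theta+\sigma\varphi)\bigr)U_\theta^*,
\end{equation}
and $e^{2i\theta}-L_\sigma=e^{i\theta}P_\sigma^{-1}T_\sigma(\theta)$. Throughout the proof $|\theta|\le\pi/2$, so that $\lambda=e^{2i\theta}$ covers the unit circle, and $w=|\theta|+\varphi$. We verify the hypotheses of Lemma~\ref{lem:GP} in four steps.

\step{Step 1: equivalent norms.}
Let $K_\theta=U_\theta KU_\theta^*$ and $z=\ip{Ev}v$. The form $\ip{K_\theta v}v=q\|v\|^2-2\re(e^{i\theta}z)$ is nonnegative for every real angle, so $|z|\le\frac q2\|v\|^2$. Consequently,
\begin{equation}\label{eq:z}
\bigl|\tfrac q2\|v\|^2-z\bigr|^2\le q\|v\|^2\bigl(\tfrac q2\|v\|^2-\re z\bigr)=\tfrac q2\|v\|^2\ip{Kv}v .
\end{equation}
This bounds $\im z$, and so
\[
|\ip{(K_\theta-K)v}v|=|2(1-\cos\theta)\re z+2\sin\theta\,\im z|\le\tfrac12\ip{Kv}v+C\theta^2\|v\|^2 .
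\]
Thus $K_\theta+w^2\asymp K+w^2$ as quadratic forms. By (i) and (ii), the Hermitian matrix $Y=U_{-\varphi}A(-\varphi)U_{-\varphi}^*$ defines a norm with $\|v\|_Y^2:=\ip{Yv}v\asymp\|v\|_\varphi^2$.

\step{Step 2: no eigenvalues on the unit circle.}
If $-\varphi\le\theta\le\varphi/\Lambda$, then $|a\sin(\theta+\sigma\varphi)|\le\eta\varphi/2$. By (iii), $\|T_\sigma(\theta)^{-1}\|\le2/(\eta\varphi)$. For all other $\theta$, the numbers $\sin(\theta+\sigma\varphi)$ and $\sin(\theta+\varphi)$ are nonzero and have the same sign, so
\[
|\im\ip{T_\sigma(\theta)v}v|\ge a|\sin(\theta+\sigma\varphi)|\,\|v\|^2 .
\]
For these $\theta$ we also have $|\sin\theta|\gtrsim w$. Hence no $L_\sigma$ has an eigenvalue of modulus one, and
\begin{equation}\label{eq:L2}
\|T_0(\theta)^{-1}\|\lesssim(\eta w)^{-1}.
\end{equation}

\step{Step 3: an energy identity.}
After a phase rotation, we can use the calculation behind the Ostrowski--Reich theorem \cite{Varga}. Let $\tilde P=e^{-i\varphi}P_\sigma$ and $\psi=(1-\sigma)\varphi$. Given $v$, let $r=v-e^{2i\varphi}L_\sigma v$. Then
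\[
\tilde Pr=T_\sigma(-\varphi)v=(Y-ia\sin\psi)v,\qquad
\tilde P+\tilde P^*=Y+\frac{\Gamma}{\sin\varphi}+a\cos\psi .
\]
It follows that
\begin{align*}
\|v\|_Y^2-\|L_\sigma v\|_Y^2&=2\re\ip{Yv}r-\ip{Yr}r\\
&\ge a\cos\psi\,\|r\|^2-2a\sin\psi\,\|v\|\|r\|\ \ge\ -\frac{a\sin^2\psi}{\cos\psi}\|v\|^2 .
\end{align*}
For $\sigma=0$ this gives $\|L_0\|_Y\le1+C\eta$, and for $\sigma=1$ it gives $\|L_1\|_Y\le1$. By Step~2, $\rho(L_1)<1$ and no eigenvalue crosses the unit circle as $\sigma$ varies. Hence $\rho(L_0)<1$.

\step{Step 4: the resolvent.}
Write $T=T_0(\theta)$. By (i), its Hermitian part differs from $K_\theta$ by a diagonal matrix of size $O(w^2)$. By Step~1 we can choose $\mu\asymp w^2$ such that $T_+=T+\mu$ satisfies $\re\ip{T_+v}v\gtrsim\|v\|_w^2$. Then $\|T_+^{-1}f\|_w\lesssim\|f\|_{w,*}$. We insert this and \eqref{eq:L2} into
\[
T^{-1}=T_+^{-1}+\mu T_+^{-2}+\mu^2T_+^{-1}T^{-1}T_+^{-1},
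\]
and use $\|v\|\le\|v\|_w/w$ and $\|f\|_{w,*}\le\|f\|/w$. Since $w\ge\varphi\ge\eta$, we obtain
\begin{equation}\label{eq:H1}
\|T^{-1}f\|_\varphi\le\|T^{-1}f\|_w\lesssim\frac w\eta\|f\|_{w,*}\le\frac w\eta\|f\|_{\varphi,*}.
\end{equation}

Suppose first that $|\theta|\le2\varphi$. By \eqref{eq:z} and (i), $|\ip{P_0v}v|\lesssim\varphi^{-1}\|v\|_\varphi^2$. Polarization gives $\|P_0v\|_{\varphi,*}\lesssim\varphi^{-1}\|v\|_\varphi$. Since $(\lambda-L_0)^{-1}=e^{-i\theta}T^{-1}P_0$, we get $\|(\lambda-L_0)^{-1}\|_\varphi\lesssim1/\eta$.

If $|\theta|>2\varphi$, then $|\lambda-e^{-2i\varphi}|\asymp w$, and we use instead
\[
(\lambda-e^{-2i\varphi})(\lambda-L_0)^{-1}=I-e^{-i(\theta+\varphi)}T^{-1}T_0(-\varphi).
\]
Here $T_0(-\varphi)=Y-ia\sin\varphi$ satisfies $\|T_0(-\varphi)v\|_{\varphi,*}\lesssim\|v\|_\varphi$. So \eqref{eq:H1} again gives $\|(\lambda-L_0)^{-1}\|_\varphi\lesssim1/\eta$. Lemma~\ref{lem:GP}, applied in the norm $\|\cdot\|_Y$, completes the proof.
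\end{proof}

\begin{remark}
The real term $\eta/4$ in \eqref{eq:omega} contributes $ia\sin\theta$ to \eqref{eq:pencil}. Away from $[-\varphi,0]$ it acts as damping, and in the application it removes the slow grid modes. On $(-\varphi,0)$ it has the wrong sign and amplifies the error. Hypothesis (iii) ensures that the modes concerned are absorbed faster than they grow.
\end{remark}

\section{Application: the Helmholtz equation with impedance boundary conditions}\label{sec:helm}

We use the nodes $x_j=hj$, where $j\in\{0,\dots,N\}^d$ and $h=1/N$. Put $\kappa=kh$ and assume $k\ge1$, so that $h\le\kappa$. We discretize \eqref{eq:helm} with the $(2d+1)$-point stencil, and eliminate ghost values by centered differences in the boundary condition. After multiplication by $h^2$, the matrix is
\begin{equation}\label{eq:A}
A=K-\kappa^2n+i\Gamma,\qquad \Gamma=\alpha\kappa^2n+2\kappa\beta .
\end{equation}
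Here functions act as diagonal matrices, $\beta_j$ is the number of faces of $Q$ containing $x_j$, and
\[
(Kv)_j=\sum_{l=1}^d(2v_j-v_{j+e_l}-v_{j-e_l}),
\]
where $v$ is extended to a $2N$-periodic function on $\mathbb Z^d$ by even reflection in the faces. For periodic functions, let $\ip uv$ be $2^{-d}\sum u_j\bar v_j$, summed over a period cell. On even functions this is the trapezoidal inner product. Then \eqref{eq:class} holds with $q=2d$ when $\kappa$ is small.

Define $\delta_l^+v_j=v_{j+e_l}-v_j$ and $\delta_lv_j=\frac12(v_{j+e_l}-v_{j-e_l})$, and let $\delta^+v$ and $\delta v$ be the corresponding vectors. The norm
\[
\|v\|_\kappa^2=\|\delta^+v\|^2+\kappa^2\|v\|^2
\]
is a multiple of the discrete form of $\int_Q(|\nabla u|^2+k^2|u|^2)$. For a coordinate hyperplane $H$, let $\|\cdot\|_H$ be the $\ell^2$ norm over one period of $H$. Comparing $H$ with the next $\lfloor1/\kappa\rfloor$ parallel hyperplanes gives, for any periodic $y$ and $h\le\kappa\le1$, the trace inequality
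\begin{equation}\label{eq:trace}
\kappa\|y\|_H^2\lesssim\|y\|_\kappa^2 .
\end{equation}
From now on, constants depend only on $d$, $n$ and the escape field $X$.

Condition \eqref{eq:escape} is open and $X(\partial Q)$ has measure zero. After subtracting a small constant vector, we may therefore assume that $X\ne0$ on $\partial Q$. At a zero of $X$, \eqref{eq:escape} makes $X'$ invertible, so there are finitely many zeros. Define
\begin{equation}\label{eq:t}
p=\sqrt n\,|X|,\qquad t=n\,\bigl(1+\max_Qp-p\bigr)\ \ge\ n .
\end{equation}
The function $t$ will grade the relaxation parameters. For $n\equiv1$ and $X=x-x_0$ its graph is a cone. In general $p$ is Lipschitz, and away from the zeros of $X$,
\begin{equation}\label{eq:p}
|\nabla^2p|\lesssim1/|X|,\qquad X\cdot\nabla p\ge c_Xp .
\end{equation}
The second inequality is \eqref{eq:escape} with $\xi=X$.

Hypothesis (iii) of Theorem~\ref{thm:abstract} leads to the equations
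\begin{equation}\label{eq:nu}
(K-\kappa^2\nu+2i\gamma\kappa\beta)v=f,\qquad \nu=n-st+\nu_1,
\end{equation}
where $\frac13\le\gamma\le2$, $|s|\le3$, and $\nu_1$ is real with $\|\nu_1\|_{C^2(Q)}\le1$. Note that $\nu$ may change sign. For a solution of \eqref{eq:nu} we set
\[
\EE=\|v\|_\kappa,\qquad \RR=N\|f\|\EE+N^2\|f\|^2+(\kappa^{1/2}+k^{-1})\EE^2 .
\]
We also let $\BB$ be the sum of $|\delta^+v_j|^2+\kappa^2|v_j|^2$ over the nodes within distance $3h$ of $\partial Q$. The first lemma allows us to disregard the signs of boundary terms.

\begin{lemma}\label{lem:bdry}
If $\kappa$ is sufficiently small, every solution of \eqref{eq:nu} satisfies $N\BB\lesssim\RR$.
\end{lemma}

\begin{proof}
Let $H$ be a hyperplane containing a face of $Q$, and let $\delta'$ denote the forward differences tangential to $H$. Put $g=-2i\gamma\kappa\beta v$. The imaginary part of $\ip fv$ gives
\begin{equation}\label{eq:g}
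\kappa^2\|v\|_H^2+\|g\|^2\lesssim\|f\|\EE .
\end{equation}
By symmetry we may take $H=\{j_1=0\}$. There $Kv$ is $-2\delta_1^+v$ plus tangential second differences, so
\[
\|\delta_1^+v\|_H\lesssim\|\delta'v\|_H+\kappa\|v\|_H+\|f\| .
\]
The same bound then holds for $\kappa v$ and $\delta'v$ on $\{j_1=1\}$, and the equation on that hyperplane extends it to $\delta_1^+v$. Repeating this a bounded number of times, we see that it suffices to prove $N\|\delta'v\|_H^2\lesssim\RR$.

Fix a smooth radial function $0\le\chi_0\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $\chi$ be the Fourier multiplier $\chi_0(\xi/(R\kappa))$, where $\xi\in\frac\pi N\mathbb Z^d\cap(-\pi,\pi]^d$. The symbol of $K$ is at least $4|\xi|^2/\pi^2$. We can thus fix the constant $R\ge1$ so that $\ip{(K-\kappa^2\nu)z}z\gtrsim\|z\|_\kappa^2$ on the range of $1-\chi$. We assume $R\kappa\le1$.

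The function $z=(1-\chi)v$ satisfies
\[
(K-\kappa^2\nu)z=(1-\chi)g+f_1,\qquad f_1=(1-\chi)f+\kappa^2[\nu,\chi]v .
\]
The convolution kernel of $\chi$ has first absolute moment $O(1/\kappa)$, and $|\nu_i-\nu_j|\lesssim h|i-j|$. Hence $\|f_1\|\lesssim\|f\|+h\EE$. We test with $z$ and apply \eqref{eq:trace} to $(1-\chi)z$ on the hyperplanes that support $g$. This gives $\|z\|_\kappa\lesssim\kappa^{-1/2}\|g\|+\kappa^{-1}\|f_1\|$. Now write $z=z_1+z_2$, where
\[
(K+\kappa^2)z_1=(1-\chi)g,\qquad (K+\kappa^2)z_2=f_2:=f_1+\kappa^2(1+\nu)z .
\]
By the Fourier transform, $\|\delta'z_2\|_\kappa+\kappa\|z_2\|_\kappa\lesssim\|f_2\|\lesssim\|f_1\|+\kappa^{1/2}\|g\|$. So \eqref{eq:trace} yields
\begin{equation}\label{eq:z2}
\|\delta'z_2\|_H+\kappa\|z_2\|_H\lesssim\kappa^{-1/2}\|f_1\|+\|g\| .
\end{equation}
We claim that also
\begin{equation}\label{eq:z1}
\|\delta'z_1\|_H+\kappa\|z_1\|_H\lesssim\|g\| .
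\end{equation}
By linearity, we may assume that $g$ is supported on one coordinate hyperplane $H'$. Write $\xi=(\xi_1,\xi')$ and use unnormalized discrete Fourier transforms. The transform $\tilde z_1$ of $z_1|_H$ obeys
\[
(|\xi'|+\kappa)\,|\tilde z_1(\xi')|\lesssim\sum_{\xi_1}\frac1N\,\frac{|\xi'|+\kappa}{|\xi|^2+\kappa^2}\,|\hat g(\xi)| .
\]
If $H'$ is parallel to $H$, then $|\hat g|$ is independent of $\xi_1$, and the coefficients have a bounded sum because $\kappa\ge1/N$. Otherwise, say $H'$ is normal to $e_2$. Then $|\hat g|$ is independent of $\xi_2$. With $\xi=\pi m/N$, the coefficients are $O\bigl((1+|m_1|+|m_2|)^{-1}\bigr)$. By Hilbert's inequality this kernel is bounded on $\ell^2(\mathbb Z)$, and we apply it for each fixed $(m_3,\dots,m_d)$. In both cases Parseval's identity gives \eqref{eq:z1}.

Finally, $(\chi v)|_H$ has frequencies of size $O(\kappa)$, so $\|\delta'\chi v\|_H\lesssim\kappa\|v\|_H+\kappa\|z\|_H$. Combining this with \eqref{eq:g}, \eqref{eq:z2} and \eqref{eq:z1}, we find
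\[
N\|\delta'v\|_H^2\lesssim N\|f\|\EE+N\kappa^{-1}\bigl(\|f\|^2+h^2\EE^2\bigr)\lesssim\RR. \qedhere
\]
\end{proof}

The next lemma gives a uniform stability bound as $s$ increases and the region of propagation $\{\nu>0\}$ shrinks and disappears. It uses discrete versions of the multipliers of Yao \cite{Yao} and Morawetz \cite{Morawetz}.

\begin{lemma}\label{lem:stab}
There are $s_0,\varepsilon_1,\kappa_0>0$ such that every solution of \eqref{eq:nu} with $-s_0\le s\le3$, $\|\nu_1\|_{C^2}\le\varepsilon_1$ and $\kappa\le\kappa_0$ satisfies $\kappa h\|v\|\lesssim\|f\|$.
\end{lemma}

\begin{proof}
We prove that $\EE\lesssim N\|f\|$. Steps 1--3 treat large $k$, and Step~4 treats bounded $k$.

\step{Step 1: the smooth multiplier.}
Let $\vartheta=c_X/2$ if $|s|\le s_0$, and $\vartheta=0$ if $s>s_0$. Define
\[
\psi=\tfrac12\dv X+\frac{X\cdot\nabla n}{2n}-\vartheta,\qquad
W=\tfrac12\dv(\nu X)-\psi\nu=\tfrac n2\,X\cdot\nabla(\nu/n)+\vartheta\nu .
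\]
We have $\nabla(\nu/n)=s\nabla p+\nabla(\nu_1/n)$. By \eqref{eq:p}, we can choose first $s_0$ and then $\varepsilon_1$ so small that
\begin{equation}\label{eq:W}
W\gtrsim1\quad\text{if }|s|\le s_0,\qquad W\gtrsim|X|\quad\text{if }s>s_0 .
\end{equation}

In this step, sums run over the interior nodes, and $\equiv$ denotes equality up to $O(\RR)$. Parseval's identity, \eqref{eq:nu} and \eqref{eq:trace} give $\|\delta_l^+\delta_m^+v\|\le\|Kv\|\lesssim\kappa^{1/2}\EE+\|f\|$. Thus in a sum of products of two first differences with bounded coefficients, we may shift either factor by one node, or replace $\delta_m$ by $\delta_m^+$, at a cost $O(\RR)$. We also use the one-dimensional identity, valid for real $a_j$,
\begin{equation}\label{eq:sbp}
2\sum_{j=1}^{N-1}a_j\re(y_j\,\overline{\delta y_j})
=-\sum_{j=1}^{N-1}(\delta^+a_j)\re(y_j\bar y_{j+1})+a_N\re(y_{N-1}\bar y_N)-a_1\re(y_0\bar y_1).
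\end{equation}
All boundary terms below are $O(N\BB)$, and hence $O(\RR)$ by Lemma~\ref{lem:bdry}.

Summation by parts, the product rule, and \eqref{eq:sbp} with $y=\delta_l^+v$ give
\begin{align*}
\re\sum Kv\;NX\cdot\overline{\delta v}
&\equiv\sum_{l,m}\re\sum_j\delta_l^+v_j\Bigl(N(\delta_l^+X_m)_j\,\overline{\delta_mv_{j+e_l}}+N(X_m)_j\,\overline{\delta_m\delta_l^+v_j}\Bigr)\\
&\equiv\sum\Bigl(\re\bigl(\overline{\delta^+v}\cdot X'\delta^+v\bigr)-\tfrac12(\dv X)|\delta^+v|^2\Bigr).
\end{align*}
By \eqref{eq:p}, $\nu X$ has a Lipschitz derivative. Hence \eqref{eq:sbp} with $y=v$ gives
\[
-\re\sum\kappa^2\nu v\;NX\cdot\overline{\delta v}\equiv\tfrac12\kappa^2\sum\dv(\nu X)|v|^2,
\]
the interior error being $O(\kappa^2h\|v\|^2+\kappa^2\|v\|\|\delta^+v\|)=O(\kappa\EE^2)$. Since $h\|\delta^+v\|\|v\|\le\EE^2/k$, we also have
\[
\re\sum(K-\kappa^2\nu)v\;\psi\bar v\equiv\sum\psi\bigl(|\delta^+v|^2-\kappa^2\nu|v|^2\bigr).
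\]
The three left-hand sides add up to $\re\sum f\,(NX\cdot\overline{\delta v}+\psi\bar v)=O(N\|f\|\EE)$. We add the right-hand sides, apply \eqref{eq:escape}, and use $\BB$ for the boundary nodes. The result is
\begin{equation}\label{eq:stepA}
\|\delta^+v\|^2+\kappa^2\ip{Wv}v\lesssim\RR .
\end{equation}
By \eqref{eq:W}, this controls all of $\EE^2$ except, when $s>s_0$, the mass near the zeros of $X$.

\step{Step 2: a singular multiplier.}
Let $s>s_0$, let $y$ be a zero of $X$, and put $r=|x-y|$. The smooth function $p^2$ has a nondegenerate minimum, equal to zero, at $y$. Hence $(x-y)\cdot\nabla p\gtrsim r$ near $y$. Decreasing $\varepsilon_1$ if necessary, we can fix $0<r_0<1$ such that the ball $r\le3r_0$ lies in $Q$ and
\begin{equation}\label{eq:cone}
(x-y)\cdot\nabla(\nu/n)\gtrsim r\qquad\text{for }r\le3r_0 .
\end{equation}
Let $M\ge4$ be a number to be chosen later; the implied constants will not depend on it. Set
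\[
\ell_0=k^{-2/3},\qquad \ell=M\ell_0,\qquad r_\ell=\sqrt{r^2+\ell^2},\qquad Z=\chi_0\Bigl(\frac{x-y}{r_0}\Bigr)\frac{x-y}{r_\ell},
\]
and assume that $k$ is so large that $\ell\le r_0$. Note that
\begin{equation}\label{eq:scales}
h/\ell\le h/\ell_0\le\kappa,\qquad h^2/\ell^3=\kappa^2/M^3 .
\end{equation}
We have $|Z|\le r/r_\ell$, $|Z'|\lesssim r_\ell^{-1}$ and $|Z''|\lesssim r_\ell^{-2}$. For $r\le r_0$, the matrix $Z'$ is symmetric and $Z'\ge\ell^2r_\ell^{-3}I$. We test \eqref{eq:nu} with $\mathcal Zv+\psi_1v$, where
\[
\mathcal Z=\frac N2\sum_m(Z_m\delta_m+\delta_mZ_m),\qquad \psi_1=\frac{Z\cdot\nabla n}{2n}.
\]
The test function is supported in the interior of $Q$, and its norm is $O(N\EE)$.

The operators $\mathcal Z$, $\delta_m$ and $[K,Z_m]$ are skew-adjoint on $\ell^2(\mathbb Z^d)$, and $K$ commutes with $\delta_m$. Therefore
\[
\re\ip{Kv}{\mathcal Zv}=\tfrac12\ip{[K,\mathcal Z]v}v=-\frac N2\sum_m\re\ip{[K,Z_m]v}{\delta_mv},
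\]
where the pairings are plain sums over the interior nodes. Taylor's formula gives
\[
[K,Z_m]v=-2h\sum_l(\partial_lZ_m)\,\delta_lv+O(h^2r_\ell^{-2}v^\sharp),
\]
where $v^\sharp_j$ is the sum of $|v|$ over the neighbors of $j$. For $r\le r_0$ we absorb the remainder using
\[
Chr_\ell^{-2}v^\sharp|\delta v|\le\tfrac12\ell^2r_\ell^{-3}|\delta v|^2+C'h^2\ell^{-3}(v^\sharp)^2 .
\]
For $r>r_0$, both $Z'$ and $r_\ell^{-2}$ are bounded. In addition, $|\ip{Kv}{\psi_1v}|\lesssim\|\delta^+v\|^2+h^2\ell^{-2}\|v\|^2$. With \eqref{eq:scales}, these estimates give
\begin{equation}\label{eq:kin}
\re\ip{Kv}{\mathcal Zv+\psi_1v}\ge\frac c\ell\sum_{r\le\ell}|\delta v|^2-C\|\delta^+v\|^2-CM^{-3}\EE^2 .
\end{equation}

For the potential term, let $\tilde Z_{m,j}$ be the average of $Z_m$ at $j$ and $j+e_m$. Then, exactly,
\[
-\re\ip{\nu v}{\mathcal Zv}=\tfrac12\sum_{m,j}\tilde Z_{m,j}\,N(\delta_m^+\nu)_j\,\re(v_j\bar v_{j+e_m}).
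\]
Here $\tilde Z_mN\delta_m^+\nu=Z_m\partial_m\nu+O(h/\ell)$. Indeed, for $r\ge2h$ we have $N\delta_m^+\nu=\partial_m\nu+O(h/r)$, $|Z|\le r/\ell$ and $\tilde Z_m=Z_m+O(h/\ell)$. For $r<2h$ both expressions are $O(h/\ell)$. Using \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:pot}
-\kappa^2\re\ip{\nu v}{\mathcal Zv+\psi_1v}=\kappa^2\sum\tfrac n2\,Z\cdot\nabla(\nu/n)\,|v|^2+O(\kappa\EE^2).
\end{equation}
We add \eqref{eq:kin} and \eqref{eq:pot}, and apply \eqref{eq:cone} and \eqref{eq:stepA}. This yields
\begin{equation}\label{eq:stepB}
\frac1\ell\sum_{r\le\ell}|\delta v|^2+\kappa^2\sum_{r\le r_0}\frac r{r_\ell}|v|^2\lesssim\RR+M^{-3}\EE^2 .
\end{equation}

\step{Step 3: the tip of the cone.}
Choose an integer $m$ with $2\ell_0<2mh\le3\ell_0$. Translation by $2mhe_1$ takes the ball $r\le\ell_0$ into the shell $\ell_0<r\le4\ell_0$. Since $v_j=v_{j+2me_1}-2\sum_{l=0}^{m-1}\delta_1v_{j+(2l+1)e_1}$, we have
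\[
\sum_{r\le\ell_0}|v|^2\lesssim\sum_{\ell_0<r\le4\ell_0}|v|^2+(\ell_0/h)^2\sum_{r\le4\ell_0}|\delta v|^2 .
\]
Now $\kappa^2(\ell_0/h)^2=M/\ell$, and $r/r_\ell\ge1/(2M)$ for $r>\ell_0$. Hence $\kappa^2\sum_{r\le r_0}|v|^2$ is at most $CM$ times the left-hand side of \eqref{eq:stepB}. Summing over the zeros of $X$ and using \eqref{eq:stepA} elsewhere, we find that for every admissible $s$,
\[
\EE^2\lesssim M\bigl(N\|f\|\EE+N^2\|f\|^2\bigr)+\bigl(M^{-2}+M\kappa^{1/2}+Mk^{-1}\bigr)\EE^2 .
\]
We fix $M$ large, and then $k_0$ large and $\kappa_0$ small. For $k\ge k_0$ and $\kappa\le\kappa_0$ the last term is absorbed, and $\EE\lesssim N\|f\|$ follows.

\step{Step 4: the range $1\le k\le k_0$.}
The real part of $\ip fv$ gives $\|\delta^+v\|^2\lesssim h^2\|v\|^2+\|f\|\|v\|$. It therefore suffices to show that $h^2\|v\|\lesssim\|f\|$ for all small $h$, and to decrease $\kappa_0$ accordingly. If this fails, there is a sequence of solutions with $h\to0$, $h^d\|v\|^2=1$ and $\|f\|=o(h^2\|v\|)$. Their multilinear interpolants are bounded in $H^1(Q)$. Along a subsequence they converge weakly in $H^1(Q)$, and strongly in $L^2(Q)$ and $L^2(\partial Q)$, to some $u\ne0$. We may also assume that $k$ and $\gamma$ converge and that $\nu$ converges uniformly.

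Testing \eqref{eq:nu} with smooth functions shows that $u$ is a weak solution of $-\Delta u=k^2\nu u$ with $\partial_{\mathbf n}u+i\gamma ku=0$. Testing this equation with $u$ and taking imaginary parts gives $u=0$ on $\partial Q$. The extension of $u$ by zero is then a compactly supported solution in $\mathbb R^d$ of an equation $\Delta u+Vu=0$ with $V$ bounded. By unique continuation $u=0$, a contradiction.
\end{proof}

\begin{remark}
The conical shape of $t$ is what gives \eqref{eq:cone}. With a smooth peak, $\nu$ and $\nabla\nu$ would vanish together there for one value of $s$ (when $\nu_1=0$), and a ray could remain at rest at that point.
\end{remark}

\noindent We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n$ be smooth and positive on $Q$ and admit an escape field $X$, taken to be nonzero on $\partial Q$. Let $t$ be given by \eqref{eq:t}. There are positive constants $\tau,\varepsilon,\kappa_0,c,C$, depending only on $d$, $n$ and $X$, with the following property. Suppose that
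\[
k\ge1,\qquad kh\le\kappa_0,\qquad 0\le\alpha\le1,
\]
and that the matrix \eqref{eq:A} is consistently ordered. Then SOR with the parameters
\begin{equation}\label{eq:omegaH}
\omega_j=\frac{2D_j}{D_j+(\im D_j)\cot(3kh/\tau)+i\tau kh\,t(x_j)+\varepsilon(1+\alpha k)h}
\end{equation}
satisfies
\[
\|\LL_\Omega^m\|_\kappa\le Ce^{-c(1+\alpha k)hm}\quad\text{for all }m\ge0,
\qquad\text{and hence}\qquad R_\infty(\LL_\Omega)\ge c(1+\alpha k)h .
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:abstract} with $G=\tau\kappa t$, $\varphi=3\kappa/\tau$ and $\eta=4\varepsilon(h+\alpha\kappa)$. The family \eqref{eq:family} becomes $A(\theta)=K-\kappa^2\nu+i\gamma\Gamma$, where $\nu=n-st+\nu_1$ and
\[
s=-\frac{3\sin\theta}{\varphi},\qquad
\nu_1=(1-\cos\theta)\Bigl(\frac{2d}{\kappa^2}-n\Bigr),\qquad
\gamma=\frac{\sin(\theta+\varphi)}{\sin\varphi}.
\]
For $|\theta|\le\varphi$ and $\kappa\le1$ we have $|s|\le3$ and $\|\nu_1\|_{C^2}\lesssim\tau^{-2}$. Fix $\tau\ge6$ so large that $\|\nu_1\|_{C^2}\le\min(\varepsilon_1,\frac14\min n)$.

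If $-\varphi\le\theta\le-2\varphi/3$, then $s\ge\frac32$. Since $t\ge n$, this gives $\nu\le-\frac14\min n$. Hence $\|A(\theta)^{-1}\|\lesssim\kappa^{-2}$, and (ii) holds for a sufficiently large constant $\Lambda$. Hypothesis (i) also holds for large $\Lambda$, the bound on $\Gamma$ being a consequence of \eqref{eq:trace}. We take in addition $\Lambda\ge3/s_0$.

If $-2\varphi/3\le\theta\le\varphi/\Lambda$, then $\frac13\le\gamma\le2$ and $-s_0\le s\le3$. Let $A(\theta)v=f$. The imaginary part of $\ip fv$ gives $\alpha\kappa^2\|v\|\lesssim\|f\|$. Thus $v$ solves \eqref{eq:nu} with the right-hand side $f-i\gamma\alpha\kappa^2nv$, whose norm is $O(\|f\|)$. Lemma~\ref{lem:stab} then gives $\kappa h\|v\|\lesssim\|f\|$.

Since $h+\alpha\kappa\le2\kappa$, in both ranges we have $\|A(\theta)^{-1}\|\lesssim\kappa^{-1}(h+\alpha\kappa)^{-1}$. So (iii) and $\eta\le\varphi$ hold if $\varepsilon$ is small. The parameters \eqref{eq:omega} are exactly \eqref{eq:omegaH}, and $\|\cdot\|_\varphi\asymp\|\cdot\|_\kappa$.
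\end{proof}

\begin{corollary}
Let $n$ be as in example (a) or (b) of the introduction, let $\alpha=0$, and let $1\le k\le\kappa_0N$. In the lexicographic or red-black ordering, SOR with the parameters \eqref{eq:omegaH} reduces the $\|\cdot\|_\kappa$-norm of every initial error by a factor $\mathrm{tol}\le\frac12$ in $O\bigl(N\log(1/\mathrm{tol})\bigr)$ sweeps, uniformly in $k$.
\end{corollary}

\begin{proof}
Both classes of media have escape fields, so Theorem~\ref{thm:main} applies.
\end{proof}

Our last theorem shows that local parameters are necessary, and that the order of the sweep count is optimal for the red-black ordering.

\begin{theorem}\label{thm:sharp}
Let $A$ be given by \eqref{eq:A} with $n\equiv1$. There are $\kappa_0,C_0,c>0$, depending only on $d$, such that the following hold for $k\ge1$ and $kh\le\kappa_0$.
\begin{itemize}
\item[(i)] If $\alpha=0$ and $k^2h\ge C_0$, then $\rho(\LL_{\omega I})\ge1$ for every $\omega\in\mathbb C$ and every consistent ordering.
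\item[(ii)] If $0\le\alpha\le1$ and the ordering is red-black, then $\|\LL_\Omega^m\|_\kappa\ge c$ for every diagonal $\Omega$ and every $m\le\frac1{32(1+\alpha k)h}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Proof of claim (i).}
Let $\mathcal J=D^{-1}(E+F)$, and suppose that $\rho(\LL_{\omega I})<1$. By Young's eigenvalue relation \cite{Young,Kredell}, if $\mu$ is an eigenvalue of $\mathcal J$ and $z\ne0$ solves
\begin{equation}\label{eq:young}
z^2-\omega\mu z+\omega-1=0,
\end{equation}
then $z^2$ is an eigenvalue of $\LL_{\omega I}$. By the Schur--Cohn test, both roots of \eqref{eq:young} lie in the open unit disk exactly when
\[
|\omega\mu-(\omega-1)\overline{\omega\mu}|<1-|\omega-1|^2 .
\]
This condition defines a convex set of numbers $\mu$. The set contains the spectrum of $\mathcal J$, but not $\mu=1$, for which $z=1$ is a root. We reach a contradiction by showing that $1$ lies in the convex hull of the spectrum.

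Put $b=1-\kappa^2/(2d)$ and $v_j=\prod_l\cos\bigl(z(hj_l-\frac12)\bigr)$, where now $z\in\mathbb C$ is free and $\cos(z/2)\ne0$. Then
\[
(E+F)v=\bigl(2d\cos(hz)+2\beta\sin(hz)\tan(z/2)\bigr)v,\qquad D=2db+2i\kappa\beta .
\]
Hence $\mu=\cos(hz)/b$ is an eigenvalue of $\mathcal J$ if $u(z)\tan(z/2)=i$, where $u(z)=b\tan(hz)/\kappa$. This holds if
\begin{equation}\label{eq:fix}
z=\pi m+2i\operatorname{artanh}u(z),\qquad m\text{ odd}.
\end{equation}
Since $k\ge C_0/\kappa_0$, we may assume that $k$ is large. Let $0<\pi m\le k/4$. On the disk $|z-\pi m|\le1$ we have $u(z)=(z/k)(1+O(\kappa^2))$, so $0<|u(z)|\le\frac13$. The right-hand side of \eqref{eq:fix} therefore maps this disk into itself and has a fixed point. The corresponding eigenvalue has
\[
\im\mu=-\sin(h\re z)\sinh(h\im z)/b .
\]
For $m=1$ we have $|z|\le5$ and $|\im z|\lesssim1/k$. We obtain an eigenvalue $\mu_1$ with
\[
\re\mu_1\ge1+\kappa^2/(4d),\qquad |\im\mu_1|\lesssim h^2/k .
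\]
For the largest admissible $m$ we have $\re z\asymp k$ and $\im z\asymp1$. We obtain an eigenvalue $\mu_2$ with $|\mu_2|\le2$ and $|\im\mu_2|\gtrsim kh^2$.

Let $\vartheta=\im\mu_1/\im\mu_2$, so that $|\vartheta|\lesssim k^{-2}$. The spectrum of $\mathcal J$ is symmetric about the origin. Its convex hull thus contains $0$ and the real number
\[
\frac{\mu_1-\vartheta\mu_2}{1+|\vartheta|}\ge\frac{1+k^2h^2/(4d)-2|\vartheta|}{1+|\vartheta|}.
\]
This is at least $1$ when $k^4h^2$ is large, which proves (i).

\step{Proof of claim (ii).}
Let $T=1/(h+\alpha\kappa)$, so that $1/(2\kappa)\le T\le N$. The number $\xi=2\arcsin(\frac\kappa2\sqrt{1-i\alpha})$ satisfies $2-2\cos\xi=(1-i\alpha)\kappa^2$, $|\xi|\lesssim\kappa$ and $|\im\xi|\lesssim1/T$. With $j^0=(N/2,\dots,N/2)$, take the initial error
\[
v_j=\chi_0\bigl(8(j-j^0)/T\bigr)\,e^{i\xi(j_1-N/2)} .
\]
Then $\|v\|_\kappa^2\lesssim\kappa^2T^d$, and $(Av)_j=0$ for $|j-j^0|\le T/8-1$. A half-sweep changes only the nodes with a nonzero residual. By induction, $\LL_\Omega^mv$ agrees with $v$ for $|j-j^0|\le T/8-2m$. For $m\le T/32$ this gives $\|\LL_\Omega^mv\|_\kappa^2\gtrsim\kappa^2T^d$.
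\end{proof}

\section{Concluding remarks}\label{sec:conc}

For the finite difference impedance problem in a smooth medium with an escape field, SOR needs no damping to converge at the Poisson rate, and the constant is independent of the wavenumber. The bound $c(1+\alpha k)h$ combines the order of Young's rate with that of Hocking and Greif's rate \eqref{eq:HG}. Each sweep is an ordinary SOR sweep, with no time filter, coarse grid or Krylov acceleration. For comparison, when $\alpha=0$, Lemma~\ref{lem:stab} and the standard estimate for conjugate gradients on the normal equations give $O(k^{-1}h^{-2})$ iterations per digit. Our count is smaller by the factor $kh$, and is of the same order when $kh$ is fixed.

The results concern the algebraic error only, and say nothing about the pollution error of the discretization. We have not evaluated the constants $\tau$, $\varepsilon$ and $\kappa_0$, and we report no numerical experiments, so good practical values remain to be found. For $d\ge3$ we do not know whether nontrapping alone is sufficient. Obstacles, free surfaces and discontinuous media are also not covered by Theorem~\ref{thm:main}. Theorem~\ref{thm:abstract} makes no geometric assumption, and it reduces such cases to a stability estimate along the path \eqref{eq:family}.

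\begin{thebibliography}{99}

\bibitem{AGR} D. Appel\"o, F. Garcia, and O. Runborg. WaveHoltz: iterative solution of the Helmholtz equation via the wave equation. {\it SIAM J. Sci. Comput.}, 42:A1950--A1983, 2020.

\bibitem{BGL} S. Betel\'u, R. Gulliver, and W. Littman. Boundary control of PDEs via curvature flows: the view from the boundary, II. {\it Appl. Math. Optim.}, 46:167--178, 2002.

\bibitem{Ehrlich} L. W. Ehrlich. An ad hoc SOR method. {\it J. Comput. Phys.}, 44:31--45, 1981.

\bibitem{EG} O. G. Ernst and M. J. Gander. Why it is difficult to solve Helmholtz problems with classical iterative methods. In {\it Numerical Analysis of Multiscale Problems}, pages 325--363. Springer, 2012.

\bibitem{Garabedian} P. R. Garabedian. Estimation of the relaxation factor for small mesh size. {\it Math. Tables Aids Comput.}, 10:183--185, 1956.

\bibitem{GPS} I. G. Graham, O. R. Pembery, and E. A. Spence. The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances. {\it J. Differential Equations}, 266:2869--2923, 2019.

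\bibitem{Hadley} G. R. Hadley. A complex Jacobi iterative method for the indefinite Helmholtz equation. {\it J. Comput. Phys.}, 203:358--370, 2005.

\bibitem{HS} B. Helffer and J. Sj\"ostrand. From resolvent bounds to semigroup bounds. arXiv:1001.4171, 2010.

\bibitem{HG} L. R. Hocking and C. Greif. Convergence analysis of optimal SOR for a class of consistently ordered 2-cyclic matrices with complex spectra. arXiv:2508.02052, 2025.

\bibitem{IZ} J. A. Infante and E. Zuazua. Boundary observability for the space semi-discretizations of the 1-D wave equation. {\it M2AN Math. Model. Numer. Anal.}, 33:407--438, 1999.

\bibitem{Kredell} B. Kredell. On complex successive overrelaxation. {\it BIT}, 2:143--152, 1962.

\bibitem{KLM} C.-C. J. Kuo, B. C. Levy, and B. R. Musicus. A local relaxation method for solving elliptic PDEs on mesh-connected arrays. {\it SIAM J. Sci. Statist. Comput.}, 8:550--573, 1987.

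\bibitem{Morawetz} C. S. Morawetz. Time decay for the nonlinear Klein--Gordon equation. {\it Proc. Roy. Soc. London Ser. A}, 306:291--296, 1968.

\bibitem{PSUZ} G. P. Paternain, M. Salo, G. Uhlmann, and H. Zhou. The geodesic X-ray transform with matrix weights. {\it Amer. J. Math.}, 141:1707--1750, 2019. arXiv:1605.07894.

\bibitem{RRA} A. Rotem, O. Runborg, and D. Appel\"o. Convergence of the semi-discrete WaveHoltz iteration. arXiv:2407.06929, 2024.

\bibitem{RB} O. Runborg and E. Backman. Convergence of the WaveHoltz iteration on $\mathbb R^d$. arXiv:2510.15606, 2025.

\bibitem{Stolk} C. C. Stolk. A time-domain preconditioner for the Helmholtz equation. arXiv:2006.16861, 2020.

\bibitem{Varga} R. S. Varga. {\it Matrix Iterative Analysis}. Prentice-Hall, 1962.

\bibitem{Yao} P.-F. Yao. On the observability inequalities for exact controllability of wave equations with variable coefficients. {\it SIAM J. Control Optim.}, 37:1568--1599, 1999.

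\bibitem{Young} D. M. Young. Iterative methods for solving partial difference equations of elliptic type. {\it Trans. Amer. Math. Soc.}, 76:92--111, 1954.

\end{thebibliography}

\end{document}
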